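\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newenvironment{Proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\D{\mathcal{D}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Inference on unit- and time-varying slopes after discretizing unobserved heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a panel regression in which every unit has its own slope and intercept at every date. These coefficients are bounded but otherwise unrestricted. We show that the average slope has a $\sqrt{NT}$-consistent estimator which, given a nondegenerate variance, is asymptotically normal and yields conservative confidence intervals. The structure is placed on the regressors: their first two conditional moments must be sufficiently smooth functions of i.i.d.\ unit and time effects that are revealed by panel averages. Observations are conditionally independent with moments of all orders, and $N$ and $T$ are polynomially related. The result follows from a theorem on post-clustering estimation of general smooth moments. For Neyman-orthogonal moments, the estimator matches an oracle that knows the heterogeneity. Our conditions linking smoothness, dimension and panel shape are sharp up to arbitrarily small powers of $NT$. For orthogonal moments this holds for every panel shape. For unrestricted slopes it holds when $N\asymp T$ and both effects have dimension at least two.
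\end{abstract}

\section{Introduction}

Clustering units and dates is a convenient way to control for heterogeneity that changes over time. Bonhomme, Lamadon and Manresa (2022) showed that it gives consistent estimators even when the heterogeneity is continuous. Beyhum and Mugnier (2024, henceforth BM) obtained $\sqrt{NT}$-normal inference on a constant slope in a linear model. They require smooth heterogeneity in both the outcome and the regressors, effects of dimension at most three when $N\asymp T$, and $\max(N,T)=o(\min(N,T)^3)$ up to logarithms. They leave open the case of slopes that vary across both units and dates. This case matters because regression estimators then target a variance-weighted mean of the effects (Juodis and Weidner, 2026), which generally differs from the average effect.

This paper treats that case without modeling the slopes, and determines which restrictions on dimension and panel shape are necessary. For $i=1,\dots,N$ and $t=1,\dots,T$, let $x_{it}\in\R^K$, $\tilde x_{it}:=(1,x_{it}^\top)^\top$, and
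\begin{equation}\label{model}
\left\{\begin{array}{l}
y_{it}=x_{it}^\top\beta_{it}+f_{it}+v_{it},\qquad \E[\tilde x_{it}v_{it}|\F]=0,\\[2pt]
\E[\tilde x_{it}\tilde x_{it}^\top|\F]=\Sigma(\alpha_i,\gamma_t).
\end{array}\right.
\end{equation}
The function $\Sigma$ is unknown and the effects $\alpha_i\in[0,1]^{K_\alpha}$, $\gamma_t\in[0,1]^{K_\gamma}$ are unobserved. The sigma-algebra $\F$ contains these effects and the arrays $(\beta_{it})$ and $(f_{it})$. The arrays can have full rank, can depend on $(\alpha_i,\gamma_t)$ discontinuously, and can involve any number of other latent variables. Our leading target is
\[
\bar\beta:=\frac1n\sum_{i,t}\beta_{it},\qquad n:=NT .
\]
For a binary treatment that is unconfounded given $\F$, this is the average treatment effect in the panel.

The results depend on one quantity. Suppose that the conditional moments being modeled have bounded mixed derivatives up to order $s_\alpha$ in $\alpha_i$ and $s_\gamma$ in $\gamma_t$, and define
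\begin{equation}\label{Delta}
\delta_\alpha:=T^{-1/2}+N^{-1/K_\alpha},\qquad
\delta_\gamma:=N^{-1/2}+T^{-1/K_\gamma},\qquad
\Delta:=\delta_\alpha^{s_\alpha}\delta_\gamma^{s_\gamma}.
\end{equation}
The two terms in $\delta_\alpha$ are the noise in a unit's time average and the typical distance between neighboring units. We assume injective averages, i.i.d.\ effects with densities bounded above and below, conditionally independent observations with moments of all orders, and polynomially related $N$ and $T$. With rate conditions understood up to arbitrarily small powers of $n$, we prove three results.
\begin{enumerate}
\item If $\sqrt n\,\Delta\to0$ and $s_\alpha,s_\gamma\ge1$, then $\sqrt n$-inference on $\bar\beta$ is possible with unrestricted bounded slopes and intercepts.
\item If the outcome heterogeneity is also smooth, then $\sqrt n\,\Delta^2\to0$ suffices, and the estimator is equivalent to one that knows the conditional moments. The same holds for every smooth Neyman-orthogonal moment.
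\item The second condition is necessary for uniform $\sqrt n$-consistency, even with a constant slope and Gaussian errors. The first is necessary when $N^2=O(T^{K_\alpha})$ and $T^2=O(N^{K_\gamma})$.
\end{enumerate}
For instance, if $N\asymp T$ and $K_\alpha,K_\gamma\ge2$, the critical value of $s_\alpha/K_\alpha+s_\gamma/K_\gamma$ is $1$ for unrestricted slopes and $1/2$ for smooth or constant ones. Enough smoothness accommodates any dimensions and any polynomial relation between $N$ and $T$. With two derivatives, as in BM, the exponent in $N=o(T^3)$ cannot be improved in general if $K_\gamma\ge2$. If $K_\gamma=1$, the right exponent is $7$.

The estimator does not rely on a precise first step. For each observation we build several independent estimates of its conditional moments, which may be noisy but have bias close to $\Delta$. The main device is a sequence of within-cluster regressions, each evaluated at averages computed from new dates. The second step is multilinear in these estimates, so their noise does not turn into bias.

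The closest papers are BM, Freeman and Kristensen (2026), and Chen and Freeman (2026). The last two replace averages by spectral proxies, which we do not do, and all three concern a constant slope. Chernozhukov et al.\ (2019) allow a low-rank matrix of slopes. Feng (2020), Abadie et al.\ (2024), Deaner, Hsiang and Zeleneev (2025), and Athey and Imbens (2025) allow heterogeneous effects of a binary treatment, with a linear or nonlinear factor model for outcomes. We know of no earlier $\sqrt{NT}$-inference on $\bar\beta$ in \eqref{model}, and of no earlier matching conditions of the form above.

Several ingredients are borrowed. The two-way within transformation and the four folds come from Freeman and Weidner (2023) and BM. Products of repeated measurements were used for polynomial regression by Hausman et al.\ (1991), and smoothing residuals again is known as twicing (Newey, Hsieh and Robins, 2004). Taylor expansions with independent estimates in each argument appear in Koltchinskii and Li (2023); see also Newey and Robins (2018) and Bonhomme, Jochmans and Weidner (2024). The lower bounds use mixtures as in Robins et al.\ (2009) and the second moment method for block models (Banks et al., 2016). They are related to the weak-factor problem studied by Zhu (2019) and Armstrong, Weidner and Zeleneev (2022).

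Section~\ref{sec:est} defines the estimator, Section~\ref{sec:th} states the results, and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Two-step estimation}\label{sec:est}

\subsection{Target parameters}

Let $w_{it}$ be the data on unit $i$ at date $t$. Let $z_{it}$ be a known finite-dimensional function of $w_{it}$ such that
\[
\mu_{it}:=\E[z_{it}|\F]=\mu(\alpha_i,\gamma_t),\qquad \varepsilon_{it}:=z_{it}-\mu_{it}.
\]
Only $\mu$ will be assumed smooth. For a known real function $g$, the target is
\[
\theta:=\frac1n\sum_{i,t}\theta_{it},\qquad \theta_{it}:=\E[g(\mu_{it},w_{it})|\F].
\]
Derivatives $\nabla^k g$ are taken in the first argument, and $\dot g_{it}:=\E[\nabla g(\mu_{it},w_{it})|\F]$. We call $g$ \emph{orthogonal} if $\dot g_{it}=0$ for all $i,t$.

In the examples, $\chi$ is a fixed smooth function with compact support. It equals one near a compact set containing the range of $\mu$, and the expression it multiplies is smooth near its support.

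\paragraph{Example 1 (Unrestricted slopes).} Let $z_{it}$ contain the entries of $\tilde x_{it}\tilde x_{it}^\top$ and any further variables that help reveal the effects. It need not involve $y_{it}$. Write $\Sigma_m$ for the matrix formed from the corresponding entries of $m$. If $g(m,w)$ is the entry of $\chi(m)\Sigma_m^{-1}\tilde xy$ associated with the $k$th regressor, then $\theta=\bar\beta_k$.

\paragraph{Example 2 (Smooth functions of conditional moments).} For a smooth $\Theta_0$, let $\Theta:=\chi\Theta_0$ and $g(m,w):=\Theta(m)+\nabla\Theta(m)^\top(z-m)$. Then $g$ is orthogonal and $\theta=n^{-1}\sum_{i,t}\Theta_0(\mu_{it})$. Adding $\tilde x_{it}y_{it}$ to the vector of Example~1 gives the mean and higher moments of smooth slopes. If $(x_{it},y_{it})$ has finite support, indicators give the average of any smooth function of its conditional law, such as a log odds ratio.

\paragraph{Example 3 (Constant slope).} In BM's model, $y_{it}=x_{it}^\top\beta+f(\alpha_i,\gamma_t)+v_{it}$ and $x_{it}=h(\alpha_i,\gamma_t)+u_{it}$, where $u_{it}$, $v_{it}$ and $u_{it}v_{it}$ have conditional mean zero. Take $z_{it}=(x_{it}^\top,y_{it})^\top$. Each entry of $\chi(m)(z-m)(z-m)^\top$ is an orthogonal moment. We estimate all entries and, in block notation, set $\widehat\beta:=\widehat\theta_{xx}^{-1}\widehat\theta_{xy}$.

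\subsection{The estimator}

Fix a small $\eta>0$ and let $J:=\lceil3/\eta\rceil$. Split the units into the first $\lceil N/\log n\rceil$ and the rest. Split the dates into the first $\lceil T/\log n\rceil$ and the rest. This gives four folds, the largest of which, $\mathcal O$, contains almost all observations.

Each fold $\mathcal N\times\mathcal T$ is treated in the same way. Its unit weights are computed from $\mathcal N\times\mathcal T^c$ and its date weights from $\mathcal N^c\times\mathcal T$. We describe the unit weights, writing $s:=s_\alpha$ and $\rho:=\rho_\alpha:=n^\eta\delta_\alpha$. The date weights are defined symmetrically, with $\rho_\gamma:=n^\eta\delta_\gamma$.

\paragraph{Step 1 (Two-way clustering and within transformations).} Suppose that $s\ge1$. Divide $\mathcal T^c$ into batches whose sizes differ by at most one. One is the \emph{base} batch. The others are \emph{fresh} batches, and their number is the fixed number needed below.

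\medskip\noindent\emph{Clusters.} Let $a_i$ be the average of $z_{it}$ over the base batch. Choose greedily a maximal set of units, called centers, whose averages are at least $\rho$ apart. Assign each unit to its nearest center. The \emph{class} of unit $i$ is $i$ modulo $J+2$. A \emph{donor set} is the intersection of a cluster and a class.

\medskip\noindent\emph{Repeated within transformation.} Fix a cluster with center $i_0$ and a donor set $\D$ in it. We define linear maps $Q_0,\dots,Q_L$ on vectors $r=(r_i)$ indexed by the cluster. Every entry of $Q_0r$ is the mean of $r$ over $\D$. If $s=1$, then $L:=0$.

If $s\ge2$, then $L:=\lceil3s/\eta\rceil$. For a set $E$ of $K_\alpha$ coordinates, let $\widehat\xi_i:=(a_i-a_{i_0})_E/\rho$. Choose $E$ to maximize $\det\sum_i\widehat\xi_i\widehat\xi_i^\top$, where the sum runs over the cluster. A \emph{fresh copy} of $\widehat\xi_i$ is $(a_i'-a_{i_0})_E/\rho$, where $a_i'$ is the average of $z_{it}$ over a fresh batch. For $l=1,\dots,L$, compute $Q_lr$ as follows.
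\begin{enumerate}[(a)]
\item Over $i\in\D$, regress $r_i$ on all monomials in $\widehat\xi_i$ of degree at most $D_l:=1+l(s-2)$.
\item Evaluate the fitted polynomial at every unit of the cluster. In doing so, write each monomial as a product of coordinates and take its $k$th factor from the $k$th of $D_l$ fresh copies.
\end{enumerate}
Every pair of a class and a step $l$ has its own $D_l$ fresh batches. Set
\[
R_\D:=(I-Q_L)\cdots(I-Q_1)(I-Q_0).
\]

\noindent\emph{First-step estimates.} For $j=0,\dots,J$, let $\D_j(i)$ be the donor set of class $i+j+1$ in the cluster of $i$. These sets are disjoint and do not contain $i$. Let $R^j$ be the matrix on $\mathcal N$ whose $i$th row is that of $R_{\D_j(i)}$, padded with zeros. If $s_\alpha=0$, set $R^j:=I$. Define $S^j$ on $\mathcal T$ symmetrically, and let
\begin{equation}\label{first}
\widehat\mu^j_{it}:=z_{it}-\sum_{i',t'}R^j_{ii'}S^j_{tt'}z_{i't'}
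=:\sum_{i',t'}\Omega^j_{it,i't'}z_{i't'} .
\end{equation}
The observation $z_{it}$ cancels in \eqref{first}. When $s_\alpha=s_\gamma=1$, $\widehat\mu^j_{it}$ is the additive two-way grouped fit used by BM, computed from donors only.

\paragraph{Step 2 (Debiased moment).} For $A\subset\{1,\dots,J\}$, let $c_A:=\{|A|!\binom{J}{|A|}\}^{-1}$. Viewing $\nabla^kg$ as a $k$-linear form, define
\begin{equation}\label{second}
\widehat g_{it}:=\sum_{A\subset\{1,\dots,J\}}c_A\,\nabla^{|A|}g(\widehat\mu^0_{it},w_{it})
\big[\widehat\mu^j_{it}-\widehat\mu^0_{it}:j\in A\big],\qquad
\widehat\theta:=\frac1n\sum_{i,t}\widehat g_{it}.
\end{equation}
For standard errors, let $\bar\Omega:=J^{-1}\sum_{j=1}^J\Omega^j$ and $\widehat d_{it}:=\sum_{i',t'}\bar\Omega_{i't',it}\nabla g(\widehat\mu^0_{i't'},w_{i't'})$, and set
\[
\widehat\sigma^2:=\frac1n\sum_{(i,t)\in\mathcal O}
\Big\{g(\widehat\mu^0_{it},w_{it})-\widehat\theta+\widehat d_{it}^\top(z_{it}-\widehat\mu^0_{it})\Big\}^2 .
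\]
If a donor set is empty or a regression is singular, the estimates are set to zero. This event has vanishing probability.

\subsection{Link with double machine learning}

Double machine learning usually asks for a first step with root mean squared error $o(n^{-1/4})$ (Chernozhukov et al., 2018). Small clusters do not deliver this rate, and a nonlinear $g$ turns the variance of the first step into bias. Formula \eqref{second} avoids the problem because each term multiplies independent estimates. Rate requirements then fall on the bias of the first step, while its noise may vanish at any polynomial rate.

It remains to make that bias small. A single polynomial regression on averages suffers from their measurement error. In each new round, the fresh copies make the \emph{expected} residual close to a polynomial in the true effect, and the next round removes most of that polynomial. The two-way transformation then multiplies the unit and date errors, which explains the form of $\Delta$.

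\section{Asymptotic theory}\label{sec:th}

\subsection{Assumptions}

The data-generating process may change with $(N,T)$, while $g$, the dimensions and all constants stay fixed. The results are therefore uniform over the processes satisfying the assumptions. The integers $s_\alpha,s_\gamma\ge0$ are not both zero.

\begin{Assumption}[Sampling]\label{as1}
The sequences $(\alpha_i)$ and $(\gamma_t)$ are $\F$-measurable, independent of each other, and i.i.d.\ with densities in $[1/M,M]$ on the unit cubes. Given $\F$, the $w_{it}$ are independent. Moreover, $N,T\to\infty$ with $N\le T^M$ and $T\le N^M$.
\end{Assumption}

\begin{Assumption}[Smoothness]\label{as2}
For all multi-indices with $|a|\le s_\alpha$ and $|b|\le s_\gamma$, the derivative $\partial_\alpha^a\partial_\gamma^b\mu$ is continuous and bounded by $M$.
\end{Assumption}

\begin{Assumption}[Injectivity]\label{as3}
Each of the maps $\varphi(a)=\E[\mu(a,\gamma_t)]$ and $\varphi(a)=\E[\mu(\alpha_i,a)]$ satisfies $\|\varphi(a)-\varphi(a')\|\ge\|a-a'\|/M$.
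\end{Assumption}

\begin{Assumption}[Moments]\label{as4}
The function $g$ is infinitely differentiable in its first argument. For all $k\ge0$ and $q\ge1$, almost surely,
$\E[\|z_{it}\|^q+\sup_m\|\nabla^kg(m,w_{it})\|^q\,|\,\F]\le M_{k,q}$.
\end{Assumption}

Assumption~\ref{as3} is the injectivity condition of Bonhomme, Lamadon and Manresa (2022) and BM. In Example~1, it concerns only the effects that drive $z_{it}$. Conditional independence is also assumed by BM. It rules out serial correlation in the regressor shocks, but $(\beta_{it})$ and $(f_{it})$ may be arbitrarily dependent. Our density and moment conditions are stronger than BM's.

\subsection{Asymptotic results}

The first result separates the bias of the first step from its noise.

\begin{Lemma}\label{lm1}
Let Assumptions~\ref{as1}--\ref{as4} hold and let $\eta$ be small enough. Fix a fold, and let $\G$ be generated by $\F$ and its base batches. On an event in $\G$ of probability tending to one, the following hold for all $(i,t)$ in the fold, all $j$ and all $q\ge1$:
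\begin{enumerate}[\textup{(}i\textup{)}]
\item given $\G$, the variables $w_{it},\widehat\mu^0_{it},\dots,\widehat\mu^J_{it}$ are independent;
\item $\E[\|\widehat\mu^j_{it}-\mu_{it}\|^q|\G]^{1/q}\le C_qn^{-\eta/3}$;
\item $\|\E[\widehat\mu^j_{it}|\G]-\mu_{it}\|\le Cn^{\eta(s_\alpha+s_\gamma)}\Delta$.
\end{enumerate}
\end{Lemma}

The bias bound holds observation by observation. Hence it survives multiplication by any bounded $\F$-measurable array, and this is why the outcomes need no model.

Let $\mathcal H$ be generated by $\F$ and the data outside $\mathcal O$. With $d_{it}:=\sum_{i',t'}\bar\Omega_{i't',it}\dot g_{i't'}$, define
\[
\psi_{it}:=g(\mu_{it},w_{it})-\theta_{it}+d_{it}^\top\varepsilon_{it},\qquad
\sigma^2:=\frac1n\sum_{(i,t)\in\mathcal O}\E[\psi_{it}^2|\mathcal H].
\]

\begin{Theorem}\label{th1}
Let Assumptions~\ref{as1}--\ref{as4} hold and fix $\nu>0$. For every small enough $\eta>0$:
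\begin{enumerate}[\textup{(}i\textup{)}]
\item If $g$ is orthogonal and $\sqrt n\,\Delta^2=O(n^{-\nu})$, then
\[
\widehat\theta=\frac1n\sum_{i,t}g(\mu_{it},w_{it})+o_P(n^{-1/2}).
\]
\item If $s_\alpha,s_\gamma\ge1$ and $\sqrt n\,\Delta=O(n^{-\nu})$, then, whether or not $g$ is orthogonal,
\[
\sqrt n(\widehat\theta-\theta)=\frac1{\sqrt n}\sum_{(i,t)\in\mathcal O}\psi_{it}+o_P(1).
\]
\end{enumerate}
In both cases, $\sqrt n(\widehat\theta-\theta)=O_P(1)$ and
\begin{equation}\label{var}
\widehat\sigma^2=\sigma^2+\frac1n\sum_{i,t}(\theta_{it}-\theta)^2+o_P(1)=O_P(1).
\end{equation}
If also $\Pr(\sigma\ge c)\to1$ for some $c>0$, then $\sqrt n(\widehat\theta-\theta)/\sigma\xrightarrow{d}\mathcal N(0,1)$. In that case, the normal confidence interval with standard error $\widehat\sigma/\sqrt n$ has at least its nominal coverage asymptotically.
\end{Theorem}

The extra term in \eqref{var} is the dispersion of the individual effects, as in Neyman's variance estimator for randomized experiments.

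\begin{Corollary}[Unrestricted slopes]\label{cor1}
In model \eqref{model} and Example~1, let Assumptions~\ref{as1}--\ref{as3} hold with $s_\alpha,s_\gamma\ge1$ and $\sqrt n\,\Delta=O(n^{-\nu})$. Suppose that the eigenvalues of $\Sigma$ are at least $1/M$, and that every conditional moment of $(z_{it},y_{it})$ given $\F$ is uniformly bounded. Then, for small enough $\eta$, $\sqrt{NT}(\widehat\theta-\bar\beta_k)=O_P(1)$. If $\Var(y_{it}|z_{it},\F)\ge1/M$, the normality and coverage statements of Theorem~\ref{th1} hold.
\end{Corollary}

As an illustration, take $N\asymp T$ and a binary treatment whose probability depends on scalar effects. Under overlap and injectivity, three bounded continuous derivatives of this unknown probability are enough, whatever the bounded potential outcomes.

\begin{Corollary}[Smooth and constant slopes]\label{cor2}
Let the conditions of Theorem~\ref{th1}(i) hold.
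\begin{enumerate}[\textup{(}i\textup{)}]
\item In Example~2, $\sqrt n(\widehat\theta-\theta)=n^{-1/2}\sum_{i,t}\nabla\Theta(\mu_{it})^\top\varepsilon_{it}+o_P(1)$, and the sample mean of $\{\nabla\Theta(\widehat\mu^0_{it})^\top(z_{it}-\widehat\mu^0_{it})\}^2$ equals $\sigma^2+o_P(1)$.
\item In Example~3, suppose that the eigenvalues of $n^{-1}\sum_{i,t}\E[u_{it}u_{it}^\top|\F]$ are at least $1/M$. Then
$\widehat\beta-\beta=(\sum_{i,t}u_{it}u_{it}^\top)^{-1}\sum_{i,t}u_{it}v_{it}+o_P(n^{-1/2})$.
\end{enumerate}
\end{Corollary}

Part (i) gives asymptotically exact intervals when the variance is nondegenerate. Part (ii) gives the same expansion as for BM's cross-fitted estimator.

\subsection{Necessity of the rate conditions}

Say that \emph{$\sqrt n$-estimation is impossible} in a class of processes if, for every $B>0$,
\[
\liminf_{N,T\to\infty}\ \inf_{\widetilde\beta}\ \sup\ \Pr\big(\sqrt n\,|\widetilde\beta-\bar\beta_1|>B\big)\ge\tfrac12 ,
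\]
where the infimum is over all estimators and the supremum is over the class.

In the next theorem, $x_{it}$ is scalar and the effects are uniformly distributed. The researcher also observes $x^*_{it}$, equal to $(\alpha_i^\top,\gamma_t^\top)^\top$ plus independent standard Gaussian noise. Injectivity thus holds in a particularly favorable form. The constants in the assumptions are fixed and sufficiently large.

\begin{Theorem}\label{th2}
Let $N,T\to\infty$ as in Assumption~\ref{as1}.
\begin{enumerate}[\textup{(}i\textup{)}]
\item Suppose that $\sqrt n\,\Delta^2\ge n^\nu$ for some $\nu>0$. Then $\sqrt n$-estimation is impossible among the constant-slope models with independent homoskedastic Gaussian errors, with variances in $[1/2,2]$, that satisfy Assumptions~\ref{as1}--\ref{as3} for $z=(x,y,x^2,xy,x^*)$. If the rate condition holds for finitely many pairs $(s_\alpha,s_\gamma)$, Assumption~\ref{as2} may be imposed for all of them at once.
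\item Suppose that $\sqrt n\,N^{-s_\alpha/K_\alpha}T^{-s_\gamma/K_\gamma}\to\infty$. Then $\sqrt n$-estimation is impossible among the models \eqref{model} with $x_{it}\in\{0,1\}$, $y_{it}\in\{-1,1\}$ and $\Pr(x_{it}=1|\F)\in[1/4,3/4]$ that satisfy Assumptions~\ref{as1}--\ref{as3} for $z=(x,x^*)$.
\end{enumerate}
\end{Theorem}

Part (i) matches Theorem~\ref{th1}(i) for every panel shape. Part (ii) matches Corollary~\ref{cor1} when $N^2=O(T^{K_\alpha})$ and $T^2=O(N^{K_\gamma})$, because then $\Delta\asymp N^{-s_\alpha/K_\alpha}T^{-s_\gamma/K_\gamma}$. Outside this range, we do not know whether the condition of Corollary~\ref{cor1} is necessary.

\begin{Corollary}[Two derivatives]\label{cor3}
Consider Example~3 under Assumptions~\ref{as1}, \ref{as3} and \ref{as4} and the eigenvalue condition of Corollary~\ref{cor2}. Let the derivatives of $\mu$ of total order at most two be continuous and bounded by $M$. Let $N\asymp T^k$ with $k\ge1$, and set
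\[
e^*:=\max\big\{\min(1/2,\,k/K_\alpha),\ \min(k/2,\,1/K_\gamma)\big\}.
\]
If $8e^*>1+k$, the expansion of Corollary~\ref{cor2}(ii) is attained. If $8e^*<1+k$ and $K\ge1+K_\alpha+K_\gamma$, then $\sqrt n$-estimation is impossible.
\end{Corollary}

For $K_\gamma=1$, the critical value of $k$ is $7$, whatever $K_\alpha$. For $K_\gamma\ge2$, every $k>3$ is on the impossible side. For $k=1$, it is enough that \emph{one} of the two dimensions be at most three, and estimation is impossible if both are at least five.

\section{Conclusion}\label{sec:conc}

Discretizing the heterogeneity in the regressors can deliver parametric-rate inference on the average of unrestricted unit- and time-varying slopes. In square panels with effects of dimension at least two, dispensing with an outcome model doubles the critical smoothness. The boundary cases and serially dependent regressor shocks remain open. Our tuning constants depend on the smoothness and the dimensions and were chosen to simplify the proofs. We have not studied data-driven tuning or finite-sample performance.

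\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Abadie, A., Agarwal, A., Dwivedi, R., and Shah, A. (2024). Doubly robust inference in causal latent factor models. Working paper.

Armstrong, T., Weidner, M., and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Athey, S. and Imbens, G. (2025). Identification of average treatment effects in nonparametric panel models. Working paper.

Banks, J., Moore, C., Neeman, J., and Netrapalli, P. (2016). Information-theoretic thresholds for community detection in sparse networks. \emph{Conference on Learning Theory}.

Beyhum, J. and Mugnier, M. (2024). Inference after discretizing time-varying unobserved heterogeneity. arXiv:2412.07352, version of October 2025.

Bonhomme, S., Jochmans, K., and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. Working paper.

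Bonhomme, S., Lamadon, T., and Manresa, E. (2022). Discretizing unobserved heterogeneity. \emph{Econometrica}, 90.

Chen, K. and Freeman, H. (2026). Linear regression with common unobserved heterogeneity. arXiv:2610.25589.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21.

Chernozhukov, V., Hansen, C., Liao, Y., and Zhu, Y. (2019). Inference for heterogeneous effects using low-rank estimation of factor slopes. Working paper.

Deaner, B., Hsiang, C.-W., and Zeleneev, A. (2025). Inferring treatment effects in large panels by uncovering latent similarities. Working paper.

Feng, Y. (2020). Causal inference in possibly nonlinear factor models. Working paper.

Freeman, H. and Kristensen, D. (2026). Inference on linear regressions with two-way unobserved heterogeneity. arXiv:2605.06491.

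Freeman, H. and Weidner, M. (2023). Linear panel regressions with two-way unobserved heterogeneity. \emph{Journal of Econometrics}, 237.

Hausman, J., Newey, W., Ichimura, H., and Powell, J. (1991). Identification and estimation of polynomial errors-in-variables models. \emph{Journal of Econometrics}, 50.

Juodis, A. and Weidner, M. (2026). Factor-augmented panel regressions and variance-weighted treatment effects. arXiv:2604.18078.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Working paper.

Newey, W., Hsieh, F., and Robins, J. (2004). Twicing kernels and a small bias property of semiparametric estimators. \emph{Econometrica}, 72.

Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. Working paper.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3.

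Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
\par\endgroup

\appendix
\begin{center}\Large\bf Appendix\end{center}

\section{On Lemma \ref{lm1}}

\subsection{Notation}

Fix a fold. Let $\kappa:=n^{-\eta/3}$ and $\Delta_*:=\rho_\alpha^{s_\alpha}\rho_\gamma^{s_\gamma}=n^{\eta(s_\alpha+s_\gamma)}\Delta$. By Assumption~\ref{as1}, $\rho_\alpha,\rho_\gamma\le\kappa$ for small $\eta$ and large $n$.

We write $X=O_*(a)$ if $\E[\|X\|^q|\G]^{1/q}\le C_qa$ for every $q$, uniformly in all indices, on the event of Lemma~\ref{lm2} and its counterpart for dates. Such bounds can be added and multiplied, by the inequalities of Minkowski and H\"older. For a polynomial $P$, $|P|$ is the Euclidean norm of its coefficients.

We use two standard inequalities for independent variables $X_k$. If they are centered and $q\ge2$, the Marcinkiewicz--Zygmund inequality gives
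\begin{equation}\label{MZ}
\Big\|\sum_kb_kX_k\Big\|_{L^q}\le C_q\Big(\sum_kb_k^2\Big)^{1/2}\max_k\|X_k\|_{L^q}.
\end{equation}
The Efron--Stein inequality gives $\Var U\le\frac12\sum_k\E(U-U^{(k)})^2$, where $U$ is a function of the $X_k$ and $U^{(k)}$ is its value after $X_k$ is redrawn independently.

\subsection{Technical lemmas}

Both lemmas concern units and assume $s=s_\alpha\ge1$. They have symmetric versions for dates. Let $\varphi(a):=\E[\mu(a,\gamma_t)]$, and let $\varphi_b(a)$ be the average of $\mu(a,\gamma_t)$ over batch $b$. Set
\[
\tau:=\sqrt{\log(n)/T},\qquad m_\alpha:=|\mathcal N|\rho^{K_\alpha}\ge n^\eta/\log n\ge\kappa^{-2}.
\]
In a cluster with center $i_0$, let $\zeta_i:=(\alpha_i-\alpha_{i_0})/\rho$.

\begin{Lemma}\label{lm2}
The following hold on an event in $\G$ of probability tending to one.
\begin{enumerate}[\textup{(}i\textup{)}]
\item For all $i$ and $b$, $\|a_i-\varphi(\alpha_i)\|$ and $\|\varphi_b(\alpha_i)-\varphi(\alpha_i)\|$ are at most $\rho\kappa$, and $\|\nabla\varphi_b(\alpha_i)-\nabla\varphi(\alpha_i)\|\le\kappa$.
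\item In every cluster, $\|\zeta_i\|\le C$. Every cluster and donor set has size between $cm_\alpha$ and $Cm_\alpha$.
\item For every donor set $\D$ and polynomial $P$ of degree at most $D_L$, $|\D|^{-1}\sum_{i\in\D}P(\zeta_i)^2\ge c|P|^2$.
\end{enumerate}
\end{Lemma}

\begin{Proof}
Each batch has at least $cT/\log n$ dates. Apply \eqref{MZ} to the $\varepsilon_{it}$ given $\F$, and to $\mu(\alpha_i,\gamma_t)$ and its gradient given $\alpha_i$. The quantities in (i) then have $L^q$ norms $O(\tau)$. Since $\tau/(\rho\kappa)\le n^{-2\eta/3}\sqrt{\log n}$, Markov's inequality with large $q$ and a union bound give (i).

Partition the unit cube into equal small cubes with side of order $\rho\kappa$. The expected number of units of a given class in a small cube is of order $m_\alpha\kappa^{K_\alpha}\ge n^{2\eta/3}/\log n$. By Chernoff's bound, all these counts are within a factor two of their means with probability tending to one.

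By maximality of the centers, each unit in the cluster of $i_0$ has $\|a_i-a_{i_0}\|\le\rho$. Part (i) and Assumption~\ref{as3} give $\|\zeta_i\|\le C$. Conversely, if $\|\alpha_i-\alpha_{i_0}\|\le c\rho$ with $c$ small, then $\|a_i-a_{i_0}\|<\rho/2$, so $i_0$ is the nearest center. The cluster therefore contains all units in some cube with side of order $\rho$ that is a union of small cubes. This proves (ii).

Let $\mathcal C$ be that cube in the coordinates $\zeta$. On each small cube, $P^2$ varies by at most $C\kappa|P|^2$. Hence the average in (iii) is at least $c\int_{\mathcal C}P^2-C\kappa|P|^2$. The cube $\mathcal C$ lies in a fixed ball and its side is bounded below, so $\int_{\mathcal C}P^2\ge c|P|^2$ by compactness.
\end{Proof}

\begin{Lemma}\label{lm3}
Fix a donor set $\D$, and identify a function $F$ with the vector $(F(\alpha_i))$ on its cluster.
\begin{enumerate}[\textup{(}i\textup{)}]
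\item $R_\D$ annihilates constants. The entries of $I-R_\D$ are $O_*(1/m_\alpha)$ and vanish outside the columns in $\D$.
\item If $F$ is $\G$-measurable, with continuous derivatives of orders $0,\dots,s$ bounded by one, then every entry of $\E[R_\D|\G]F$ is $O(\rho^s)$.
\item Let $R_\D^{(k)}$ be obtained by redrawing the fresh averages of unit $k$. If $F$ is a possibly random function with Lipschitz constant $O_*(\Lambda)$, then
\[
\{(R_\D-R_\D^{(k)})F\}_i=O_*\big(\Lambda\tau(\mathbf1\{i=k\}+1/m_\alpha)\big).
\]
The difference is zero unless $k$ belongs to the cluster.
\end{enumerate}
\end{Lemma}

\begin{Proof}
If $s=1$, then $R_\D=I-Q_0$ is $\G$-measurable and the claims follow from Lemma~\ref{lm2}(ii). Let $s\ge2$.

\emph{Step 1: coordinates.} Let $A_E$ consist of the rows $E$ of the Jacobian of $\varphi$ at $\alpha_{i_0}$. By Lemma~\ref{lm2}(i) and $\rho\le\kappa$, we have $\widehat\xi_i=A_E\zeta_i+O(\kappa)$ for every $E$. The singular values of the Jacobian are at least $1/M$. By the Cauchy--Binet formula, some $E$ has $|\det A_E|\ge c$. The cluster mean of $\zeta_i\zeta_i^\top$ has eigenvalues in $[c,C]$ by Lemma~\ref{lm2}, so the selected $E$ also has $|\det A_E|\ge c$.

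Put $\xi_i:=A_E\zeta_i$. Lemma~\ref{lm2}(iii) holds with $\xi_i$ in place of $\zeta_i$, and hence with $\widehat\xi_i=\xi_i+O(\kappa)$. The matrix mapping $r$ to its regression coefficients therefore has entries $O(1/m_\alpha)$.

A fresh copy has bounded conditional mean and, by \eqref{MZ}, differs from it by $O_*(\tau/\rho)=O_*(1)$. Thus $Q_l$ has entries $O_*(1/m_\alpha)$, supported on the columns in $\D$. Products preserve this property, and $I-Q_0$ annihilates constants. This proves (i).

\emph{Step 2: expected evaluation of a polynomial.} Expand $\varphi_b$ at $\alpha_{i_0}$ and use Lemma~\ref{lm2}(i). The conditional mean of a fresh copy is
\[
\xi_i+p_1(\xi_i)+\sum_{k=2}^{s-1}p_k(\xi_i)+O(\rho^{s-1}).
\]
Here $p_1$ is affine with coefficients $O(\kappa)$. For $k\ge2$, $p_k$ is homogeneous of degree $k$ with coefficients $O(\rho^{k-1})$. These polynomials depend on the batch but not on $i$.

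The factors of a monomial come from independent batches, so their means multiply. In the resulting product, a term whose degree exceeds that of the monomial by $k\ge1$ has coefficient $O(\rho^k)$. We move the terms with $k\ge s-1$ into the remainder. Consequently, if $\deg P\le D_l$, evaluating $P$ as in (b) has conditional mean
\begin{equation}\label{eval}
P(\xi_i)+\widetilde P(\xi_i)+O(\rho^{s-1}|P|),\qquad
\deg\widetilde P\le D_l+s-2=D_{l+1},\quad|\widetilde P|\le C\kappa|P|.
\end{equation}

\emph{Step 3: contraction.} Different steps use different batches. With $\bar Q_l:=\E[Q_l|\G]$, it follows that $\E[R_\D|\G]=(I-\bar Q_L)\cdots(I-\bar Q_0)$. Let $r^l:=(I-\bar Q_{l-1})\cdots(I-\bar Q_0)F$. We claim that, for $l=1,\dots,L+1$,
\begin{equation}\label{ind}
r^l_i=P_l(\xi_i)+O(\rho^s),\qquad\deg P_l\le D_l,\qquad|P_l|\le C_l(\rho\kappa^{l-1}+\rho^s).
\end{equation}
For $l=1$, this is Taylor's formula: $D_1=s-1$, and $I-Q_0$ removes the constant $F(\alpha_{i_0})$.

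Suppose that \eqref{ind} holds for $l$. Then $r^l_i=P_l(\widehat\xi_i)+O(\kappa|P_l|+\rho^s)$. The regression in (a) therefore returns $P=P_l+P'$ with $|P'|\le C(\kappa|P_l|+\rho^s)$. In particular, $|P|\le C\rho$. By \eqref{eval},
\[
r^{l+1}_i=-P'(\xi_i)-\widetilde P(\xi_i)+O(\rho^s),
\]
which is \eqref{ind} for $l+1$. Since $\kappa^L\le n^{-s}\le\rho^s$, the case $l=L+1$ proves (ii).

\emph{Step 4: redrawing one unit.} Write $R_\D-R_\D^{(k)}$ as a telescoping sum in which one factor $Q_l$, $l\ge1$, changes at a time. The vector entering that factor has entries $O_*(\Lambda\rho)$, because $I-Q_0$ is applied first. Its regression coefficients have the same order. Redrawing affects only the evaluation at unit $k$, and changes each monomial by $O_*(\tau/\rho)$. This gives a vector supported on $k$ and of order $O_*(\Lambda\tau)$. Each remaining factor is the identity plus a matrix with entries $O_*(1/m_\alpha)$, which proves (iii).
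\end{Proof}

\subsection{Proof of Lemma \ref{lm1}}

Given $\G$, the estimate $\widehat\mu^j_{it}$ uses the fresh batches of one unit class and one date class. Within the fold, it uses the observations in $(\D_j(i)\cup\{i\})\times(\D_j(t)\cup\{t\})$ other than $(i,t)$. Here the donor set is taken to be empty on a side of smoothness zero. These data are disjoint for different $j$, which gives (i).

Lemma~\ref{lm3}(i) and Lemma~\ref{lm2}(ii) imply that
\begin{equation}\label{env}
\Omega^j_{it,i't'}=O_*(\omega_{it,i't'}),\qquad 0\le\omega_{it,i't'}\le\kappa^2,
\end{equation}
for a $\G$-measurable matrix $\omega$ with bounded row and column sums. Write
\begin{equation}\label{err}
e^j_{it}:=\widehat\mu^j_{it}-\mu_{it}=(\Omega^j\varepsilon)_{it}-b^j_{it},\qquad
b^j_{it}:=\sum_{i',t'}R^j_{ii'}S^j_{tt'}\mu_{i't'}.
\end{equation}
Applying \eqref{MZ} given the weights yields $(\Omega^j\varepsilon)_{it}=O_*(\kappa)$. If $s_\alpha\ge1$, then $R^j$ annihilates constants and $\mu$ varies by $O(\rho_\alpha)$ within a unit cluster. Hence $b^j_{it}=O_*(\kappa)$. Otherwise $s_\gamma\ge1$, and the same argument applies to dates. This gives (ii).

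The unit and date weights are independent given $\G$. Let $F_t(a):=\sum_{t'}\E[S^j_{tt'}|\G]\,\mu(a,\gamma_{t'})$. Apply the date version of Lemma~\ref{lm3}(ii) to each derivative of $\mu$ in its first argument. The derivatives of $F_t$ of orders $0,\dots,s_\alpha$ are then $O(\rho_\gamma^{s_\gamma})$. Applying Lemma~\ref{lm3}(ii) to $F_t$ gives $\E[b^j_{it}|\G]=O(\Delta_*)$. On a side of smoothness zero, the corresponding step is trivial. Since $(\Omega^j\varepsilon)_{it}$ is centered, (iii) follows.\hfill$\Box$

\section{On Theorem \ref{th1}}

\subsection{Proof of Theorem \ref{th1}}

Take $\eta$ small enough that Lemma~\ref{lm1} applies and $2\eta(s_\alpha+s_\gamma)<\nu$. Fix a fold. For nonempty $A\subset\{1,\dots,J\}$, let
\[
U_A:=\sum_{(i,t)\in\mathcal N\times\mathcal T}\nabla^{|A|}g(\mu_{it},w_{it})[e^j_{it}:j\in A].
\]
By Lemma~\ref{lm4}, the sum of $\widehat g_{it}-g(\mu_{it},w_{it})$ over the fold is $\sum_{A\ne\emptyset}c_AU_A+O_P(1)$. In both parts of the theorem $n\Delta_*^2=o(\sqrt n)$, and in part (ii) $n\Delta_*=o(\sqrt n)$. Since $c_{\{j\}}=1/J$, Lemma~\ref{lm5} gives
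\[
\sum_{(i,t)\in\mathcal N\times\mathcal T}(\widehat g_{it}-\theta_{it})
=\sum_{(i,t)\in\mathcal N\times\mathcal T}\psi_{it}+o_P(\sqrt n).
\]
If $g$ is orthogonal, then $d_{it}=0$, and summing over the folds proves (i).

By \eqref{env}, $d_{it}$ and $\psi_{it}$ are $O_*(1)$. Given $\F$ and the data outside a fold, the $\psi_{it}$ in that fold are independent and centered. The three small folds contain $O(n/\log n)$ observations, so they contribute $o_P(\sqrt n)$. This proves the expansion in (ii), which also holds in case (i). It also shows that $\sigma$ and $\sqrt n(\widehat\theta-\theta)$ are $O_P(1)$. Moreover, $n^{-3/2}\sum_{\mathcal O}\E[|\psi_{it}|^3|\mathcal H]=O_P(n^{-1/2})$. The Berry--Esseen theorem, applied given $\mathcal H$, yields asymptotic normality when $\Pr(\sigma\ge c)\to1$.

It remains to prove \eqref{var}. Replacing $\widehat\mu^0$ by $\mu$ in $\widehat d_{it}$ costs $O_*(\kappa)$, by \eqref{env} and Lemma~\ref{lm1}(ii). Replacing $\nabla g(\mu_{i't'},w_{i't'})$ by its mean then costs $O_*(\kappa)$, by \eqref{MZ} and \eqref{env}. The term in braces in $\widehat\sigma^2$ is therefore
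\[
\psi_{it}+(\theta_{it}-\theta)+(\theta-\widehat\theta)+O_*(\kappa).
\]
Chebyshev's inequality given $\mathcal H$ shows that $n^{-1}\sum_{\mathcal O}\psi_{it}^2-\sigma^2$ and $n^{-1}\sum_{\mathcal O}\psi_{it}(\theta_{it}-\theta)$ are $o_P(1)$. As the $\theta_{it}$ are bounded and $|\mathcal O|/n\to1$, we obtain \eqref{var}. The coverage statement follows from $\widehat\sigma^2\ge\sigma^2-o_P(1)$.\hfill$\Box$

\subsection{Auxiliary lemmas}

\begin{Lemma}\label{lm4}
We have
$\widehat g_{it}=\sum_{A\subset\{1,\dots,J\}}c_A\nabla^{|A|}g(\mu_{it},w_{it})[e^j_{it}:j\in A]+O_*(1/n)$.
\end{Lemma}

\begin{Proof}
Let $P$ be the Taylor polynomial of degree $J$ of $g(\cdot,w_{it})$ at $\mu_{it}$. The map
\[
(m_1,\dots,m_J)\mapsto\sum_Ac_A\nabla^{|A|}P(m_0)[m_j-m_0:j\in A]
\]
is symmetric and affine in each argument, and it equals $P(m)$ at $(m,\dots,m)$. By polarization, these properties determine it, so it does not depend on $m_0$. We may therefore replace $m_0=\widehat\mu^0_{it}$ by $m_0=\mu_{it}$, which produces the stated sum.

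For $k\le J$, Assumption~\ref{as4} and Lemma~\ref{lm1}(ii) give $\nabla^k(g-P)(\widehat\mu^0_{it})=O_*(\kappa^{J+1-k})$. The contribution of $g-P$ to \eqref{second} is thus $O_*(\kappa^{J+1})=O_*(1/n)$.
\end{Proof}

\begin{Lemma}\label{lm5}
Let $r_n:=\kappa\sqrt{n\log n}=o(\sqrt n)$.
\begin{enumerate}[\textup{(}i\textup{)}]
\item If $|A|\ge2$, then $U_A=O_P(n\Delta_*^2+r_n)$.
\item $U_{\{j\}}=\sum_{i,t}\dot g_{it}^\top(\Omega^j\varepsilon)_{it}+V_j+O_P(r_n)$, where $V_j=0$ if $g$ is orthogonal, and $V_j=O_P(n\Delta_*+r_n)$ if $s_\alpha,s_\gamma\ge1$.
\end{enumerate}
\end{Lemma}

\begin{Proof}
All expectations are conditional on $\G$. Let $\mathcal W$ add the fresh batches to $\G$. The variables $w_{it},e^1_{it},\dots,e^J_{it}$ use disjoint observations in the fold, so \eqref{err} gives
\[
V_A:=\E[U_A|\mathcal W]=\sum_{i,t}\E[\nabla^{|A|}g(\mu_{it},w_{it})|\F]\,[-b^j_{it}:j\in A].
\]
Set $V_j:=V_{\{j\}}$, which vanishes if $g$ is orthogonal. By Lemma~\ref{lm1}(i) and (iii), $|\E V_A|\le Cn\Delta_*^{|A|}$.

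\emph{Step 1: variation due to the weights.} Suppose that $|A|\ge2$ or that $s_\alpha,s_\gamma\ge1$. Redraw the fresh averages of one unit, which matters only if $s_\alpha\ge2$. We have $b^j_{it}=(R^jF_t)_i$, where now $F_t(a):=\sum_{t'}S^j_{tt'}\mu(a,\gamma_{t'})$.

The Lipschitz constant of $F_t$ is $O_*(1)$. If $s_\gamma\ge1$, it is $O_*(\rho_\gamma)=O_*(\kappa)$, because $S^j$ annihilates constants and the mixed derivatives of $\mu$ are bounded. If $|A|\ge2$, each change in $b^j_{it}$ is multiplied by another factor $b^{j'}_{it}=O_*(\kappa)$. In either case, Lemma~\ref{lm3}(iii) shows, after summing over $i$ and $t$, that $V_A$ changes by $O_*(T\tau\kappa)$.

The units thus contribute at most $CNT^2\tau^2\kappa^2=Cr_n^2$ to the Efron--Stein bound. By symmetry, so do the dates. Hence $V_A=O_P(n\Delta_*^{|A|}+r_n)$.

\emph{Step 2: variation within the fold when $|A|\ge2$.} Redraw $w_{i't'}$. The term $(i',t')$ of $U_A$ changes by $O_*(\kappa^2)$. In any other term $(i,t)$, at most one $e^j_{it}$ changes, and it changes by $O_*(\omega_{it,i't'})$. At least one other factor is $O_*(\kappa)$. Since $\omega$ has bounded column sums, $U_A$ changes by $O_*(\kappa)$. The Efron--Stein inequality given $\mathcal W$ yields $\E(U_A-V_A)^2\le Cn\kappa^2$. This proves (i).

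\emph{Step 3: the case $A=\{j\}$.} Let $G_{it}:=\nabla g(\mu_{it},w_{it})-\dot g_{it}$. By \eqref{err},
\[
U_{\{j\}}=\sum_{i,t}\dot g_{it}^\top(\Omega^j\varepsilon)_{it}+V_j+\sum_{i,t}G_{it}^\top e^j_{it}.
\]
Expand the square of the last sum. The diagonal terms contribute $O(n\kappa^2)$ to its expectation. Given $\mathcal W$, $G_{it}$ is a centered function of $w_{it}$, while $e^j_{it}$ is affine in the other $z_{i't'}$. For $(i,t)\ne(i',t')$, the only part of the cross product with nonzero conditional mean is therefore
\[
\Omega^j_{it,i't'}\Omega^j_{i't',it}(G_{it}^\top\varepsilon_{i't'})(G_{i't'}^\top\varepsilon_{it}).
\]
By \eqref{env}, these terms also contribute $O(n\kappa^2)$. This proves (ii).
\end{Proof}

\section{Proof of Theorem \ref{th2}}

In each part we construct two priors on the class. With probability tending to one, $\bar\beta_1=0$ under the first and $\bar\beta_1>2B/\sqrt n$ under the second. If the two laws of the data are at total variation distance at most $\epsilon$, every estimator misses by more than $B/\sqrt n$ with probability at least $(1-\epsilon)/2-o(1)$ under one of them. It therefore suffices to make $\epsilon$ arbitrarily small. Assumption~\ref{as3} holds throughout because $z$ contains $x^*$.

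\subsection{Proof of part (i)}

Let $b:=5B$. Fix $\pi\in(0,1/2)$ and a large power of two $r$. Let $H$ be an $r\times r$ matrix with entries $\pm1$ and $H^\top H=rI$. Choose $\eta>0$ with $\eta(s_\alpha+s_\gamma)<\nu/2$ for every pair under consideration. A \emph{bump} on a cube is a rescaling of a fixed smooth function with values in $[0,1]$ that vanishes near the boundary and equals one on a fraction at least $1-\pi$ of the cube.

\paragraph{Step 1: hidden types.} Take $\ell_\alpha\asymp n^{-\eta}\delta_\alpha$ with $1/\ell_\alpha$ an integer. We define a map $\lambda:[0,1]^{K_\alpha}\to\R^r$ with at most one nonzero coordinate at each point and $\|\lambda\|\le1$. We also give the researcher side information, which includes all $x^*_{it}$.

\emph{Case 1: $N^{-1/K_\alpha}\ge T^{-1/2}$.} Partition the unit cube into cubes of side $\ell_\alpha$. On each, $\lambda$ is a bump times an independent uniform draw from the $2r$ signed basis vectors. Reveal all $\alpha_i$, and let $n_c$ be the number of units in cube $c$.

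There are at least $cNn^\eta$ cubes. Hence $\Pr(\max_cn_c>m)=O(Nn^{-\eta m})\to0$ for $m:=\lceil1/\eta\rceil+1$, and $\E\sum_cn_c(n_c-1)=o(N)$. With probability tending to one,
\[
\max_cn_c\le m,\qquad\sum_cn_c^2=(1+o(1))N,\qquad\sum_i\|\lambda(\alpha_i)\|^2\ge(1-2\pi)N.
\]

\emph{Case 2: $N^{-1/K_\alpha}<T^{-1/2}$.} Now $\lambda$ is a nonrandom function of the first coordinate with period $\ell_\alpha$. Fix an integer $k>2/\eta$. Cut each period into $r$ equal parts, and each part into $2^k$ equal intervals numbered $0,\dots,2^k-1$. On interval $u$ of part $j$, let $\lambda$ be a bump times the $j$th basis vector, with sign given by the parity of the binary digit sum of $u$. This sign pattern is a product of $k$ difference operators. Hence $\lambda$ integrates to zero over each period against every polynomial of degree less than $k$.

Reveal the period containing each $\alpha_{i1}$. Given the side information, the $\alpha_{i1}$ are independent. On its period, $\alpha_{i1}$ has density proportional to $\exp\{-T(a-\bar x^*_i)^2/2\}$, where $\bar x^*_i$ is the time average of the first coordinate of $x^*_{it}$. With probability tending to one, every $\bar x^*_i$ is within $T^{-1/2}\log n$ of the period.

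After the period is rescaled to $[0,1]$, the density is proportional to $\exp(c_1u+c_2u^2)$, with $c_1=O(n^{-\eta}\log n)$ and $c_2=O(n^{-2\eta})$. It is thus uniformly $1+o(1)$, and its $k$th derivative is $O((n^{-\eta}\log n)^k)$. By Taylor's formula, $\lambda(\alpha_i)$ has conditional mean of norm at most $n^{-2}$ for large $n$. Each of its coordinates is nonzero with probability at most $(1+o(1))/r$, and $\E\|\lambda(\alpha_i)\|^2\ge1-2\pi$.

Construct $\ell_\gamma$, a map $\widetilde\lambda$ and side information for dates symmetrically and independently. Set $\xi_{it}:=\lambda(\alpha_i)^\top H\widetilde\lambda(\gamma_t)$.

\paragraph{Step 2: the two priors.} Let $2a^2=b/\sqrt n$. Under the first prior,
\[
x_{it}=a\xi_{it}+u_{it},\qquad y_{it}=a\xi_{it}+v_{it},
\]
with independent standard Gaussian errors. The slope is zero. The derivatives of $a\xi$ and $a^2\xi^2$ that appear in Assumption~\ref{as2} are
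\[
O(a\ell_\alpha^{-s_\alpha}\ell_\gamma^{-s_\gamma})=O(n^{-\nu/2+\eta(s_\alpha+s_\gamma)})=o(1).
\]
Under the second prior, $(x_{it},y_{it})$ are i.i.d.\ centered Gaussian with variances $1+a^2$ and covariance $a^2$, independently of the effects. The slope is $a^2/(1+a^2)>2B/\sqrt n$ for large $n$. Both priors are supported on the class.

The side information has the same law under both priors. From now on we condition on a value of it in the events of Step~1. The array $(x_{it}-y_{it})/\sqrt2$ is independent noise under both priors, so only $(x_{it}+y_{it})/\sqrt2$ matters. Let $L_1$ and $L_2$ be its densities with respect to the standard Gaussian law $\mathbb Q$ on $\R^n$. With $\xi'$ a conditionally independent copy of $\xi$, Gaussian integration gives
\begin{equation}\label{chi}
\E_{\mathbb Q}(L_1-L_2)^2=\E e^{b\langle\xi,\xi'\rangle/\sqrt n}-2\,\E e^{b^2\|\xi\|^2/(2n)}+(1-b^2/n)^{-n/2}.
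\end{equation}
The last term tends to $e^{b^2/2}$. Since $|\xi_{it}|=\|\lambda(\alpha_i)\|\,\|\widetilde\lambda(\gamma_t)\|$, Jensen's inequality bounds the middle expectation below by $e^{b^2(1-2\pi)^2/2}$.

\paragraph{Step 3: the overlap.} Let $\lambda_i:=\lambda(\alpha_i)$ and $\widetilde\lambda_t:=\widetilde\lambda(\gamma_t)$, and use primes for the copy. Then
\[
\langle\xi,\xi'\rangle=X^\top(H\otimes H)Y,\qquad
X:=\sum_i\lambda_i\otimes\lambda_i',\qquad Y:=\sum_t\widetilde\lambda_t\otimes\widetilde\lambda_t'.
\]
We can write $X=\sum_cX_c$ with independent terms. The index runs over occupied cubes in Case~1, and over units, with $n_c=1$, in Case~2. Each $X_c$ has at most one nonzero coordinate, $\|X_c\|\le n_c\le m$, and $\|\E X_c\|\le n^{-2}$. Moreover,
\begin{equation}\label{cov}
\E X_cX_c^\top\preceq(1+o(1))\,n_c^2r^{-2}I .
\end{equation}
The same holds for $Y=\sum_cY_c$.

By Lindeberg's theorem, every subsequence has a further subsequence along which $rX/\sqrt N$ and $rY/\sqrt T$ converge to independent centered Gaussian vectors $Z_1$ and $Z_2$ in $\R^{r^2}$. Their covariances are at most $I$. The matrix $O:=(H\otimes H)/r$ is orthogonal, and $b\langle\xi,\xi'\rangle/\sqrt n$ converges to $(b/r)Z_1^\top OZ_2$. For $r>b$,
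\begin{equation}\label{lim}
\E e^{(b/r)Z_1^\top OZ_2}\le\E e^{b^2\|Z_2\|^2/(2r^2)}\le(1-b^2/r^2)^{-r^2/2}.
\end{equation}

\paragraph{Step 4: uniform integrability.} We show that $\E e^{2b\langle\xi,\xi'\rangle/\sqrt n}$ is bounded in $n$ when $r$ is large. By symmetry, assume $N\ge T$. The vector $p:=2b(H\otimes H)Y/\sqrt n$ has entries bounded by $2bT/\sqrt n\le2b$, and $\|p\|^2=4b^2r^2\|Y\|^2/n$. By \eqref{cov} and the inequality $e^u\le1+u+u^2e^{|u|}/2$,
\[
\log\E[e^{p^\top X}|Y]\le o(1)+e^{2bm}N\|p\|^2/r^2=o(1)+C_1\|Y\|^2/T .
\]
Here $C_1:=4b^2e^{2bm}$ does not depend on $r$.

Next, for every $p'\in\R^{r^2}$,
\[
\log\E e^{p'^\top(Y_c-\E Y_c)}\le k_r\|p'\|^2,\qquad k_r:=2m^2/\log r .
\]
Indeed, if $m\|p'\|\le\log r$, the same two inequalities give the bound $m^2\|p'\|^2/r$. Otherwise, the left-hand side is at most $2m\|p'\|\le k_r\|p'\|^2$. There are at most $T$ terms $Y_c$. With $Z$ an independent standard Gaussian vector in $\R^{r^2}$, we get
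\[
\E e^{2C_1\|Y-\E Y\|^2/T}=\E e^{2\sqrt{C_1/T}\,Z^\top(Y-\E Y)}\le\E e^{4C_1k_r\|Z\|^2}.
\]
This is finite once $8C_1k_r<1$. Since $\|Y\|^2\le2\|Y-\E Y\|^2+o(1)$, the claim follows.

Combining \eqref{chi} and \eqref{lim} now gives
\[
\limsup\E_{\mathbb Q}(L_1-L_2)^2\le(1-b^2/r^2)^{-r^2/2}-2e^{b^2(1-2\pi)^2/2}+e^{b^2/2}.
\]
The argument applies to every sequence of values of the side information in the events of Step~1, so the bound is uniform over them. It tends to zero as $r\to\infty$ and $\pi\to0$. The conditional total variation distance is at most $\{\E_{\mathbb Q}(L_1-L_2)^2\}^{1/2}$, which completes the proof.\hfill$\Box$

\subsection{Proof of part (ii)}

Partition the two unit cubes into cubes of sides $\ell_\alpha=o(N^{-1/K_\alpha})$ and $\ell_\gamma=o(T^{-1/K_\gamma})$. By the rate condition, these can be chosen so that $\sqrt n\,\ell_\alpha^{s_\alpha}\ell_\gamma^{s_\gamma}\to\infty$. On each product of two cubes, let $k(\alpha,\gamma)$ be the product of their bumps, and let $\xi(\alpha,\gamma)$ be $k(\alpha,\gamma)$ times an independent random sign. Put $a:=b/\sqrt n$ for a constant $b$.

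Under both priors, $y_{it}\in\{-1,1\}$ has conditional mean $\xi_{it}/2$. The two priors specify, respectively,
\[
\Pr(x_{it}=1|y_{it},\F)=\tfrac12+a\xi_{it}
\qquad\text{and}\qquad
\Pr(x_{it}=1|y_{it},\F)=\tfrac12+\tfrac12ak_{it}^2y_{it}.
\]
The treatment probabilities given $\F$ are $\frac12+a\xi$ and $\frac12+ak^2\xi/4$. Both satisfy Assumption~\ref{as2}, because $a\ell_\alpha^{-s_\alpha}\ell_\gamma^{-s_\gamma}\to0$.

Under the first prior, $\beta_{it}=0$. Under the second,
\[
\beta_{it}=\frac{\tfrac12ak_{it}^2(1-k_{it}^2/4)}{\Var(x_{it}|\F)}\ge\tfrac32ak_{it}^2 .
\]
The average of $k_{it}^2$ converges in probability to a positive constant. For $b$ large, $\bar\beta_1>2B/\sqrt n$ with probability tending to one.

Reveal the effects but not the signs. Observations in different products of cubes are then independent. If $(i,t)$ is alone in its product, then $\E[\xi_{it}|y_{it}]=k_{it}^2y_{it}/2$, so $(x_{it},y_{it})$ has the same law under both priors. In any other product, revealing the sign can only increase the Kullback--Leibler divergence, which is then at most $Ca^2$ per observation. The expected number of such observations is at most $n(N\ell_\alpha^{K_\alpha}+T\ell_\gamma^{K_\gamma})=o(n)$. The total divergence is $o(na^2)=o(1)$, and Pinsker's inequality completes the proof.\hfill$\Box$

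\section{Proofs of the corollaries}

\paragraph{Corollary \ref{cor1}.} Assumption~\ref{as4} holds because $\chi(m)\Sigma_m^{-1}$ has bounded derivatives. By \eqref{model}, $\theta_{it}$ is the $k$th entry of $\beta_{it}$, so Theorem~\ref{th1}(ii) applies.

Let $\iota$ be the basis vector selecting the $k$th regressor, and let $\Sigma_{it}:=\Sigma(\alpha_i,\gamma_t)$. Given $\mathcal H$, for $(i,t)\in\mathcal O$, $\psi_{it}$ equals $\iota^\top\Sigma_{it}^{-1}\tilde x_{it}y_{it}$ plus a function of $z_{it}$. Conditioning further on $z_{it}$ gives $\E[\psi_{it}^2|\mathcal H]\ge\iota^\top\Sigma_{it}^{-1}\iota/M\ge c$.

\paragraph{Corollary \ref{cor2}.} In Example~2, $\nabla g(m,w)=\nabla^2\Theta(m)(z-m)$ is centered at $m=\mu_{it}$, and Theorem~\ref{th1}(i) gives the expansion. By Lemma~\ref{lm1}(ii), $\nabla\Theta(\widehat\mu^0_{it})^\top(z_{it}-\widehat\mu^0_{it})=\psi_{it}+O_*(\kappa)$. Chebyshev's inequality gives the variance statement.

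In Example~3, Theorem~\ref{th1}(i) shows that $\widehat\theta_{xx}$ and $\widehat\theta_{xy}$ are within $o_P(n^{-1/2})$ of the sample means of $u_{it}u_{it}^\top$ and $u_{it}(u_{it}^\top\beta+v_{it})$. The moment and eigenvalue conditions bound $\beta$ and give $\widehat\theta_{xx}^{-1}=O_P(1)$. The expansion follows.

\paragraph{Corollary \ref{cor3}.} The smoothness condition is Assumption~\ref{as2} for the three pairs $(2,0)$, $(1,1)$ and $(0,2)$. The smallest of the three values of $\Delta$ is $\min(\delta_\alpha,\delta_\gamma)^2\asymp T^{-2e^*}$, and $\sqrt n\asymp T^{(1+k)/2}$. If $8e^*>1+k$, apply Corollary~\ref{cor2}(ii) with the minimizing pair. If $8e^*<1+k$, apply Theorem~\ref{th2}(i) to all three pairs. There, count $x^*_{it}$ as regressors with zero coefficients, and let any remaining regressors be independent Gaussian noise.

\end{document}
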